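# When Is 'Nearest Neighbour' Meaningful: A Converse Theorem Without the Farthest Neighbour

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beyer et al. showed that if the relative variance of distances vanishes, the nearest and farthest points of a sample of fixed size become indistinguishable. Durrant and Kabán proposed a converse. We prove a finite-sample converse that assumes nothing about the farthest point and needs no moment conditions. Let a query and $n$ data points be drawn independently from one distribution, and measure dissimilarity by $\|x-y\|_p^p$ with $0<p\le2$. Suppose that, with probability at least $\beta$, a fraction $\alpha$ of the data lies within a factor $1+\varepsilon$ of the nearest neighbour. If $\alpha+\beta>1$, then for small $\varepsilon$ and large $n$ there is a subpopulation of mass almost $\alpha+\beta-1$ whose relative variance is $O(\varepsilon^2+n^{-c})$. The exponent $c>0$ depends only on $\alpha+\beta$, and no constant depends on the dimension. If $\alpha+\beta>3/2$, we obtain $c=2/3$. For $\alpha,\beta<1$, both the mass and this last rate are optimal. The threshold $3/2$ cannot be lowered, and the converse fails for every $p>2$ when $\alpha<1$.

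*Key words:* high dimensionality, distance concentration, unstable queries, negative type.

## 1 Introduction

Beyer et al. [2] call a nearest neighbour query unstable when *most* data points are less than $1+\varepsilon$ times as far from it as the nearest one. They proved that if the relative variance of the distances tends to zero, then *all* points of a sample of fixed size have this property, with probability tending to one. Pestov [11] and Giannella [7] gave sufficient conditions that allow the sample to grow with the dimension.

To certify that nearest neighbours are meaningful, one needs the opposite implication. Durrant and Kabán [5, Theorem 2] stated that if the ratio of the farthest to the nearest distance tends to one, and the mean lies in the sample range, then the relative variance tends to zero. Hsu and Chen [8] also addressed necessity, for constant sample size. As we explain in Section 2, the statement in [5] needs a small repair, because a set of vanishing mass may have to be discarded.

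The hypothesis of this converse is a more serious limitation. It concerns the farthest point, so a single outlier in the sample violates it. Accordingly, the contrapositive only says that some two distances differ. It does not exclude that 99% of the data are tied with the nearest neighbour.

We prove a converse whose hypothesis is only that a fraction $\alpha$ of the data is nearly tied with the nearest neighbour, with probability $\beta$, where $\alpha+\beta>1$. It applies to large samples, to queries drawn from the data distribution, and to all dissimilarities of negative type. These include $\|x-y\|_p^p$ for $0<p\le2$. The hypothesis allows both the tied points and the nearest neighbour distance to change with the query. Nevertheless, we find one fixed subpopulation, of mass almost $\alpha+\beta-1$, on which pairwise distances concentrate. So do the distances to it from every point of the space. Examples show that for $\alpha,\beta<1$ the mass is optimal, and that the rate for pairwise distances is optimal when also $\alpha+\beta>3/2$. For $\alpha+\beta\le3/2$ we obtain a polynomial rate but do not determine the best exponent.

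The closest results we know come from spectral graph theory. A graph with least eigenvalue $-\lambda$ and adjacency matrix $A$ gives a two-distance set with Gram matrix $I+A/\lambda$, in which the edges are the closest pairs. Jin, Milojević, Tomon and Zhang [9] proved that a large $N$-vertex graph with $\lambda\le N^c$, $c<1/4$, is close to a disjoint union of cliques. Balla [1], and Räty, Sudakov and Tomon [12], proved that a $d$-regular graph whose density stays bounded away from $1/2$ from below has second eigenvalue $\Omega(d^{1/3})$. After taking complements, this is the prototype for our threshold and exponent. In our setting the distances take arbitrary values, and no gap separates tied from untied pairs. Their scale may also vary arbitrarily over the population.

## 2 Distance concentration

Let $F$ be a distribution on a space with a symmetric measurable dissimilarity $\rho\ge0$. The main example is $\rho(x,y)=\|x-y\|_p^p$ on $\mathbb R^m$. Draw a query $q$ and data $x_1,\dots,x_n$ independently from $F$, and let $R_1\le\dots\le R_n$ be the ordered values of $\rho(q,x_i)$. For $\alpha,\beta\in(0,1]$ and $\varepsilon>0$, we call $F$ *$(\alpha,\beta,\varepsilon,n)$-unstable* if

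$$P\big[R_{\lceil\alpha n\rceil}<(1+\varepsilon)R_1\big]\ge\beta. \tag{1}$$

A *subpopulation* is a measurable set $S$ with $F(S)>0$, and $F_S$ denotes $F$ conditioned on $S$. For independent $x,y\sim F_S$ and a fixed point $q$, put

$$RV(S)=\frac{\mathrm{Var}[\rho(x,y)]}{\mathrm E[\rho(x,y)]^2},\qquad RV_q(S)=\frac{\mathrm{Var}[\rho(q,x)]}{\mathrm E[\rho(q,x)]^2}.$$

Undefined ratios are taken to be infinite.

**Theorem 1 (Beyer et al. [2]).** *If the relative variance of the whole population tends to zero along a sequence $F_m$, then $P[R_n<(1+\varepsilon)R_1]\to1$ for every fixed $n$ and $\varepsilon>0$. The same holds for fixed queries.*

The literal converse is false. As in [5], place the query at the origin. Let $\|x\|^p$ take the values $0,1,M$ with probabilities $(M-1)/M^2$, $1-1/M$, $1/M^2$. Its mean is $1$ and its variance is $1-1/M$. If $M/n\to\infty$, then with probability tending to one all $n$ sampled values equal the mean. Yet the relative variance tends to $1$. The step that fails in [5] is the passage from convergence in distribution to convergence of variances. (If the mean is required to lie in the sample range almost surely, then $\|x\|$ is constant.)

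Passing to a subpopulation repairs the statement. The following elementary result is proved in the Appendix.

**Proposition 2 (The case $\alpha=1$).**

(a) *Let $\rho$ be arbitrary, $q$ fixed and $n\ge2$. If $P[R_n<(1+\varepsilon)R_1]\ge\beta>0$, then some $S$ has $F(S)\ge\beta^{1/(n-1)}$ and $RV_q(S)\le\varepsilon^2$.*

(b) *Let $\rho=\|x-y\|_p^p$ with $p>0$, and let $0<2\eta\le\beta$. There is $C=C(p,\eta)$ such that, if $\varepsilon\le1/C$, $n\ge C$ and $F$ is $(1,\beta,\varepsilon,n)$-unstable, then some $S$ has $F(S)\ge\beta-\eta$ and $RV(S)\le C(\varepsilon^2+1/n)$.*

For $\alpha<1$ the geometry matters. We say that $\rho$ has *negative type* if $\rho(x,y)=\|\phi(x)-\phi(y)\|^2$ for a measurable map $\phi$ into a separable real Hilbert space. By Schoenberg's theorem [13], $\|x-y\|_p^p$ has negative type for $0<p\le2$. For integers $j\ge1$, define

$$b_j=\big(1\cdot3\cdots(2j-1)\big)^{1/j},\qquad\gamma_j=\frac1{1+b_j}.$$

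Then $\gamma_1=1/2$ and $\gamma_j\to0$.

**Theorem 3 (Converse without the farthest neighbour).** *For every integer $j\ge1$ and every $\eta>0$ there is $C=C(j,\eta)$ with the following property. Let $\rho$ have negative type, let $0<\varepsilon\le1/C$ and $n\ge C$, and let $F$ be $(\alpha,\beta,\varepsilon,n)$-unstable, where*

$$\gamma:=\alpha+\beta-1\ge\gamma_j+\eta.$$

*Then there is a subpopulation $S$ with $F(S)\ge\gamma-\eta$ such that*

$$RV(S)\le C\big(\varepsilon^2+n^{-2/(2j+1)}\big),\qquad\sup_qRV_q(S)\le C\big(\varepsilon+n^{-1/(2j+1)}\big).$$

*The supremum is over all points of the space.*

Every $\gamma>0$ is covered by some $j$. For $\gamma>1/2$ we may take $j=1$, which gives $RV(S)\le C(\varepsilon^2+n^{-2/3})$.

The proof occupies the rest of this section. Replacing $F$ by its image under $\phi$, we assume that $\rho(x,y)=\|x-y\|^2$ in a Hilbert space. We first reduce to the case where all nearest neighbour distances are close to $1$. We then look for a heavy ball whose squared radius barely exceeds $1/2$, the limiting value for a large regular simplex with unit edges. The main step shows that the excess over $1/2$ can be halved repeatedly while the mass stays above a fixed level.

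### 2.1 Reduction to a single scale

Consider a Borel measure $\nu$ of total mass at most one, carried by a non-empty set $H$, such that

$$\nu\{y:\|x-y\|^2<1\}\le\tau,\qquad\nu\{y:\|x-y\|^2\le1+\varepsilon\}\ge\gamma\qquad\text{for all }x\in H. \tag{2}$$

We call a pair with $\|x-y\|^2\le1+\varepsilon$ a *tie*.

**Lemma 4.** *Let $F$ be $(\alpha,\beta,\varepsilon,n)$-unstable, with $\varepsilon\le1$, $\gamma=\alpha+\beta-1>\eta>0$ and $n\ge n_0(\eta)$. After rescaling the space, the restriction of $F$ to some set $H$ satisfies (2) with parameters*

$$\tau=\log(20/\eta)/n,\qquad0<\varepsilon'\le C(\eta)\varepsilon,\qquad\gamma'=\gamma-\eta/2.$$

*Proof.* Put $\zeta=\eta/10$ and $\lambda=1+\varepsilon$. Let $G$ be the set of $x$ for which the event in (1) has probability at least $\zeta$ given $q=x$. Then $F(G)\ge\beta-\zeta$. Define $s(x)$ by letting $\lambda s(x)$ be the least $r\ge0$ with $F\{\rho(x,\cdot)\le r\}\ge\alpha-\zeta$.

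Given $q=x\in G$, Hoeffding's inequality shows that $R_{\lceil\alpha n\rceil}<\lambda s(x)$ has probability at most $\exp(-2n\zeta^2)\le\zeta/2$. Hence $R_1>s(x)$ has probability at least $\zeta/2$, which gives

$$F\{\rho(x,\cdot)\le s(x)\}\le\log(2/\zeta)/n=\tau. \tag{3}$$

For large $n$ we have $\tau<\alpha-\zeta$, so $s>0$ on $G$.

By (3) applied at $y$, the pairs $(x,y)\in G^2$ with $\rho(x,y)\le\lambda s(x)\le s(y)$ have measure at most $\tau$. Delete every $x$ for which the set of such $y$ has mass greater than $\zeta$. This deletes mass at most $\tau/\zeta\le\zeta$ and leaves a non-empty set $G'$. For $x\in G'$,

$$F\{y\in G':\rho(x,y)\le\lambda s(x),\ s(y)<\lambda s(x)\}\ge(\alpha-\zeta)+(\beta-\zeta)-1-2\zeta=\gamma-4\zeta. \tag{4}$$

Since $F\{y\in G:s(y)<u\}\to0$ as $u\downarrow0$, (4) implies $\inf_{G'}s>0$. Rescale so that this infimum is $1$.

The sets $L_i=\{x\in G':s(x)<\lambda^i\}$, $i\ge1$, are non-empty and increasing. Some $i\le\lceil1/\zeta\rceil$ therefore has $F(L_{i+1}\setminus L_i)\le\zeta$. Take $H=L_i$. The first part of (2) follows from (3). The second follows from (4), with $\varepsilon'=\lambda^{i+1}-1$ and $\gamma'=\gamma-5\zeta$. ∎

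### 2.2 Inner products in a small ball

The next lemma is proved in the Appendix. Part (ii) uses positive definiteness as in the polynomial method for spherical codes [4]. Part (iv) is an anisotropic form of Sidel'nikov's inequality [14].

**Lemma 5.** *Let $x,y$ be independent and identically distributed in a Hilbert space, with $\|x\|^2\le M$. Put $Z=\langle x,y\rangle$, $\Sigma=\mathrm E[x\otimes x]$ and $\sigma^2=\mathrm EZ^2=\operatorname{tr}\Sigma^2$. Suppose that $0<a\le M$ and $P[Z>a\mid x]\le\tau$ almost surely. Then, for $j\ge1$:*

(i) $\|\mathrm Ex\|^2=\mathrm EZ\le a+M\tau$.

(ii) $\mathrm EZ^{2j}\le a^{2j}+a^{2j-1}\mathrm EZ+2M^{2j+1}\tau/a$.

(iii) *Every unit vector $v$ satisfies $\mathrm E\langle x,v\rangle^2\le\sqrt a\,\mathrm E|\langle x,v\rangle|+2M\tau$. In particular, the operator norm satisfies $\|\Sigma\|\le a+4M\tau$.*

(iv) *If $\sigma>0$, then $b_j^j\sigma^{2j}\le\big(1+b_j^j\|\Sigma\|^2/\sigma^2\big)\mathrm EZ^{2j}$.*

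Assume (2) from now on. For real $t$, write

$$B(z,t)=\{x\in H:\|x-z\|^2\le\tfrac12+t\}.$$

Write $\nu_A$ for $\nu$ conditioned on a set $A$ of positive mass, and $\mathrm E_A$ for the corresponding expectation. We use two observations repeatedly.

First, for $x,y\in B(z,a)$, the inequality $\langle x-z,y-z\rangle>a$ forces $\|x-y\|^2<1$. So if $A\subseteq B(z,a)$ and $a>0$, Lemma 5 applies to $x-z$ under $\nu_A$, with any $M\ge\frac12+a$ and with $\tau/\nu(A)$ in place of $\tau$.

Second, independent $x,y\sim\nu_A$ satisfy $1-\tau/\nu(A)\le\mathrm E\|x-y\|^2\le2\mathrm E_A\|x-z\|^2$ for every $z$. This gives the first inequality below, and taking $A=B(z,-u)$ gives the second:

$$\mathrm E_A\|x-z\|^2\ge\frac12-\frac\tau{2\nu(A)},\qquad\nu(B(z,-u))\le\frac\tau{2u}\quad(u>0). \tag{5}$$

We now show that almost all ties that start in a small ball end in a slightly larger one.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. If (2) holds, $\varepsilon\le1$, $\varepsilon+\tau^{1/3}\le t\le2$ and $K\ge4$, then the ties in $B(z,t)\times B(z,Kt)$ have $\nu\otimes\nu$-measure at least $\gamma\,\nu(B(z,t))-C_0/K$.*

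*Proof.* Take $z=0$. For $A\subseteq B(0,a)$ with $\tau^{1/3}\le a\le18$, Lemma 5(i) and (ii), with $j=1$ and $M=19$, give

$$\iint_{A\times A}\langle x,y\rangle^2\,d\nu\,d\nu\le2a^2+Ma\tau+2M^3\tau/a=O(a^2). \tag{6}$$

A point $y$ tied to a point of $B(0,t)$ has $\|y\|^2\le9$. If it lies outside $B(0,Kt)$, it therefore belongs to a shell $Y_u=B(0,2u)\setminus B(0,u)$ with $u=2^iKt\le9$, $i\ge0$.

The left side of (6) is the squared Hilbert–Schmidt norm of $\int_Ax\otimes x\,d\nu$. By Cauchy–Schwarz,

$$\iint_{B(0,t)\times Y_u}\langle x,y\rangle^2\,d\nu\,d\nu=O(tu).$$

For a tie in this product, either $x\in B(0,-u/4)$, or $2\langle x,y\rangle\ge u-u/4-\varepsilon\ge u/2$. By (5) and Markov's inequality, these ties have measure at most $2\tau/u+O(t/u)=O(t/u)$. The sum over the shells is $O(1/K)$. By (2), all ties that start in $B(0,t)$ together have measure at least $\gamma\,\nu(B(0,t))$. ∎

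### 2.3 Halving the excess

**Lemma 7.** *For $j\ge1$ and $\eta>0$ there is $c=c(j,\eta)\in(0,1/2]$ with the following property. Suppose that (2) holds with $\gamma\ge\gamma_j+\eta$, that $0<t\le2$, and that $\varepsilon+\tau^{1/(2j+1)}\le ct$. If $\nu(B(z,t))\ge\eta/2$ for some $z$, then $\nu(B(z',t/2))\ge\eta/2$ for some $z'$.*

*Proof.* Suppose not. Then there is a sequence of counterexamples with $z=0$, $\varepsilon/t\to0$ and $\tau/t^{2j+1}\to0$. Along it, choose integers $J\to\infty$ so slowly that

$$8^J\tau=o(t^{2j+1}). \tag{7}$$

Fix an integer $K\ge4$ with $C_0/K\le\eta^2/8$. Implied constants below depend only on $j$ and $\eta$, and every $o(\cdot)$ is uniform over the cells under consideration.

*Step 1: a partition.* We use an energy increment argument of the kind used by Frieze and Kannan [6]. Discard $B(0,-t)$, whose mass is $o(1)$ by (5). Divide the rest of $B(0,Kt)$ into $(K+1)J$ consecutive shells, on each of which $\|x\|^2$ ranges over an interval of length $t/J$. These are the initial cells. Cells of mass zero are ignored throughout.

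For a cell $A$, let $\mu_A=\mathrm E_Ax$ and

$$\delta_A=\sup_{E\subseteq A}\Big\|\int_E(x-\mu_A)\,d\nu_A\Big\|^2.$$

Define the energy of a partition as $\sum_A\nu(A)\|\mu_A\|^2$. Splitting $A$ into $E$ and $A\setminus E$ raises it by at least

$$\nu(E)\|\mu_E-\mu_A\|^2\ge\nu(A)\Big\|\int_E(x-\mu_A)\,d\nu_A\Big\|^2.$$

Thus, by splitting each cell into at most two parts, we can raise the energy by at least $\frac12\sum_A\nu(A)\delta_A$. Perform $J$ such rounds. There are never more than $(K+1)J2^J$ cells, so Lemma 5(i) bounds the energy by $Kt+O(J2^J\tau)=O(t)$. One of the partitions therefore has $\sum_A\nu(A)\delta_A=O(t/J)$. Fix that partition.

Call a cell *regular* if $\delta_A\le t/\sqrt J$ and $\nu(A)\ge4^{-J}$. The other cells have total mass $o(1)$. For a regular cell,

$$\frac\tau{\nu(A)}=o(2^{-J}t^{2j+1}),\qquad\|\mu_A\|^2=O(t),\qquad\mathrm E_A|\langle x-\mu_A,v\rangle|\le2J^{-1/4}\sqrt t\,\|v\|\ \text{ for all }v. \tag{8}$$

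The first estimate follows from (7), and the second from Lemma 5(i). For the third, take $E=\{x\in A:\langle x-\mu_A,v\rangle>0\}$ in the definition of $\delta_A$.

*Step 2: fluctuations within a cell.* Let $A$ be regular. Write $\tilde x=x-\mu_A$ and $a_A=\mathrm E_A\|\tilde x\|^2-\frac12$. By (5) and (8),

$$-o(2^{-J}t)\le a_A\le Kt.$$

We have $\|\tilde x\|^2=\|x\|^2-\|\mu_A\|^2-2\langle\tilde x,\mu_A\rangle$, and $\|x\|^2$ varies by at most $t/J$ on $A$. So (8) gives

$$\mathrm E_A\big|\|\tilde x\|^2-\tfrac12-a_A\big|=O(J^{-1/4}t).$$

Put $\omega=J^{-1/8}$, and let $A^\circ$ be the part of $A$ on which this absolute value is at most $\omega t$. Then $\nu_A(A^\circ)=1-o(1)$.

Apply Lemma 5 to $\tilde x$ under $\nu_{A^\circ}$, with $a=a_A+2\omega t$ and $M=2K+3$. For large $J$ we have $\omega t\le a\le(K+1)t$. Denote the resulting $\Sigma$ and $\sigma$ by $\Sigma_A$ and $\sigma_A$. The definition of $\delta_A$ gives

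$$\|\mathrm E_{A^\circ}\tilde x\|^2\le4\delta_A=o(t). \tag{9}$$

Parts (ii) and (iii) of Lemma 5, together with (8) and (9), give

$$\mathrm EZ^{2j}\le a^{2j}+o(t^{2j}),\qquad\|\Sigma_A\|=o(t).$$

We claim that

$$\sqrt{b_j}\,\sigma_A\le a_A+o(t). \tag{10}$$

If $\sigma_A^2\le t\|\Sigma_A\|$, then $\sigma_A=o(t)$, and (10) holds because $a_A\ge-o(t)$. Otherwise $\|\Sigma_A\|^2/\sigma_A^2\le\|\Sigma_A\|/t=o(1)$, and (10) follows from part (iv).

*Step 3: ties between two cells.* Let $A,A'$ be regular, possibly equal. Set

$$d=\mu_A-\mu_{A'},\qquad\Delta=a_A+a_{A'}+\|d\|^2.$$

Draw $x\in A^\circ$ and $y\in A'^\circ$ independently from the conditioned measures. Put $\tilde y=y-\mu_{A'}$ and $W=\langle\tilde x,\tilde y\rangle$. Expanding the squares and using (8), we obtain

$$\|x-y\|^2=1+\Delta-2W+\xi,\qquad\|y-\mu_A\|^2=\tfrac12+\Delta-a_A+\xi', \tag{11}$$

where $\mathrm E|\xi|$ and $\mathrm E|\xi'|$ are $o(t)$. By (9), $\mathrm EW=o(t)$. By (10),

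$$\mathrm EW^2=\operatorname{tr}(\Sigma_A\Sigma_{A'})\le\Big(\frac{\sigma_A+\sigma_{A'}}2\Big)^2\le\frac{(\Delta+o(t))^2}{4b_j}.$$

Call $A'$ *far* from $A$ if $\Delta\ge t/4$, and *near* otherwise.

If $A'$ is far, then outside an event of probability $o(1)$ a tie requires $W-\mathrm EW\ge(1-o(1))\Delta/2$. Cantelli's inequality, $P[W-\mathrm EW\ge u]\le\mathrm{Var}\,W/(\mathrm{Var}\,W+u^2)$, bounds the probability of a tie by

$$\frac1{1+b_j}+o(1)=\gamma_j+o(1).$$

If $A'$ is near, then (11) and $a_A\ge-o(t)$ show that $y\in B(\mu_A,t/2)$ with probability $1-o(1)$. Both conclusions remain true for $x\sim\nu_A$ and $y\sim\nu_{A'}$.

*Step 4: counting ties.* By Lemma 6 and the choice of $K$, the ties in $B(0,t)\times B(0,Kt)$ have measure at least $(\gamma-\eta/4)\nu(B(0,t))$. Keeping only regular cells loses measure $o(1)$. Hence some regular $A\subseteq B(0,t)$ satisfies

$$\sum_{A'\text{ regular}}\nu(A')\,(\nu_A\otimes\nu_{A'})\{\text{ties}\}\ge\gamma-\eta/4-o(1).$$

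The far cells contribute at most $\gamma_j+o(1)$. The near cells therefore have total mass at least $3\eta/4-o(1)$, and so does $B(\mu_A,t/2)$. This contradicts the choice of the sequence. ∎

### 2.4 Proof of the converse theorem

*Proof of Theorem 3.* Take $H,\tau,\varepsilon',\gamma'$ from Lemma 4, and let $\nu$ be the restriction of $F$ to $H$. Note that $\gamma'\ge\gamma_j+\eta/2$. Put

$$t_*=\frac{\varepsilon'+\tau^{1/(2j+1)}}{c(j,\eta/2)}.$$

Taking $C$ large in the hypotheses makes $t_*$ as small as we need.

For any $x\in H$, the ball $B(x,2)$ has mass at least $\gamma'\ge\eta/4$. Apply Lemma 7, with $\eta/2$ in place of $\eta$, for as long as the excess is at least $t_*$. After finitely many steps we obtain $z$ with $\nu(B(z,t_*))\ge\eta/4$. Lemma 6, with $K=K(\eta)$ large, then gives

$$\nu(B(z,t))\ge\gamma-3\eta/4,\qquad\text{where}\quad\tau^{1/3}\le t:=Kt_*=O\big(\varepsilon+n^{-1/(2j+1)}\big).$$

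Let $S=B(z,t)\setminus B(z,-t)$. By (5), the removed part has mass at most $\tau^{2/3}\le\eta/4$. Thus $F(S)\ge\gamma-\eta\ge\gamma_j$.

Move the origin to $z$. On $S$ we have $|\|x\|^2-\frac12|\le t$. Lemma 5(i)–(iii), applied to $F_S$ with $a=t$ and with the second moment in (ii), gives $\mathrm E\langle x,y\rangle^2=O(t^2)$ and $\|\Sigma\|=O(t)$. Consequently

$$\mathrm E(\|x-y\|^2-1)^2=O(t^2).$$

For any $q$, put $c_q=\frac12+\|q\|^2$. Then

$$\mathrm E(\|q-x\|^2-c_q)^2\le2t^2+8\|q\|^2\|\Sigma\|=O(t)\,c_q^2.$$

For small $t$, the two mean squared distances are therefore at least $1/2$ and $c_q/2$. Hence $RV(S)=O(t^2)$, and $RV_q(S)=O(t)$ uniformly in $q$. ∎

## 3 Examples: the limits of the converse

Throughout this section $\rho=\|x-y\|_p^p$, and $e_i$ is the $i$th standard basis vector.

### 3.1 The mass of the subpopulation

**Proposition 8.** *Let $p>0$, and let $\alpha_0,\beta_0\in(0,1)$ satisfy $\alpha_0+\beta_0\ge1$. Let $n_m\to\infty$ with $n_m=o(m)$. There are distributions $F_m$ on $\mathbb R^m$ that are eventually $(\alpha,\beta,\varepsilon,n_m)$-unstable for all $\alpha<\alpha_0$, $\beta<\beta_0$ and $\varepsilon>0$, and for which $RV(S_m)\to0$ implies $\limsup F_m(S_m)\le\alpha_0+\beta_0-1$.*

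*Proof.* Let $x=he_1+a^{1/p}e_I$, where $I$ is uniform on $\{2,\dots,m\}$. Draw the type $(h,a)$ independently of $I$, as follows:

- with probability $1-\beta_0$, take $h$ uniform on $[0,1]$ and $a=1-h^p$;
- with probability $\alpha_0+\beta_0-1$, take $(h,a)=(0,1)$;
- with probability $1-\alpha_0$, take $h=0$ and $a$ uniform on $[1,2]$.

When $I\ne I'$, we have $\rho(x,x')=|h-h'|^p+a+a'$. With probability tending to one, no sample point shares the index of the query. A query of type $(0,a)$ is then at dissimilarity $a+1$ from all points of the first two classes, and at least that far from the others. This proves the instability.

Suppose that $RV(S_m)\to0$ and $F_m(S_m)\to w>0$ along a subsequence. Let $\pi$ be a weak limit of the laws of the type given $S_m$. Then $w\pi$ is dominated by the law of the type. Since $\rho$ is bounded, the continuous function $|h-h'|^p+a+a'$ has variance zero under $\pi\otimes\pi$. It is therefore constant on the support. Its diagonal values give $a=a'$, and then $h=h'$. So $\pi$ is a point mass, which forces $w\le\alpha_0+\beta_0-1$. ∎

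### 3.2 The rate

**Proposition 9.** *Let $p>0$, $\beta<1$, $w>0$ and $0<\varepsilon\le1$. In each case below, for all large $n$, there is an $(\alpha,\beta,\varepsilon,n)$-unstable distribution on some $\mathbb R^m$ in which every $S$ of mass at least $w$ obeys the stated bound. The constant $c>0$ is independent of $n$ and $\varepsilon$.*

(a) *For $\alpha\le1$: $RV(S)\ge c(\varepsilon^2+n^{-1})$.*

(b) *For $\alpha<1$: $RV(S)\ge c(\varepsilon^2+n^{-2/3})$.*

(c) *For $\alpha<1/2$: $RV(S)\ge cn^{-1/2}$.*

(d) *For an integer $h\ge1$ and $\alpha<2^{-(h+1)^2-1}$: $RV(S)\ge cn^{-2/(h+3)}$.*

Part (a) matches Proposition 2(b), and part (b) matches Theorem 3 with $j=1$. Thus ignoring even a small fixed fraction of the farthest points changes the optimal exponent from $1$ to $2/3$. Part (c) shows that the threshold $\gamma_1=1/2$ cannot be lowered. Part (d) shows that no single positive exponent works for all $\gamma>0$.

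*Proof.* We use the Welch bound [15] in the following form. For Euclidean $\rho$ and centred $x,y$, the term $\langle x,y\rangle$ is uncorrelated with $\|x\|^2+\|y\|^2$. So if $F_S$ has covariance $\Gamma$ and $RV(S)$ is finite,

$$RV(S)\ge\frac{\operatorname{tr}\Gamma^2}{(\operatorname{tr}\Gamma)^2}\ge\frac1m. \tag{12}$$

On $\{0,1\}^m$ or $\{\pm1\}^m$, each $\|x-y\|_p^p$ is a multiple of $\|x-y\|_2^2$. Hence (12) holds there for every $p$. In (a) and (b) it suffices to attain each of the two terms separately.

(a) Let $x=a^{1/p}e_I$, with $a$ uniform on $[1,1+\varepsilon]$ and $I$ independent and uniform on $\{1,\dots,m\}$. Then $P[R_n<(1+\varepsilon)R_1]\ge1-n/m$. Given $S$, the density of $a$ is at most $1/(w\varepsilon)$, so its variance is at least $w^2\varepsilon^2/12$. Also $\rho\le4$, and $\rho=a+a'$ except with conditional probability at most $1/(w^2m)$. For large $m$ this gives $RV(S)\ge w^2\varepsilon^2/100$. For the term $1/n$, take $a=1$ and $m=\lceil n/(1-\beta)\rceil$, and use (12).

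The remaining examples use classical constructions of binary codes. Let $F$ be supported on $\{\pm1\}^m$, and put $W=\langle q,x\rangle/m$. Suppose that for every $q$ in the support,

$$P[W>W_0]\le\tau,\qquad P[W=W_0]\ge\alpha_0>\alpha,$$

where $W_0<1$. Then the event in (1) has probability at least $1-n\tau-\exp(-2n(\alpha_0-\alpha)^2)$, for every $\varepsilon>0$. In each family below, we take the smallest member with $n\tau\le(1-\beta)/2$ and apply (12).

We write $k$ for a power of two, and $\psi$ for a non-trivial additive character of $\mathbb F_k$. In (b) and (d) the words form a group under coordinatewise multiplication. So $W$ is distributed as the average coordinate of a random word.

(b) We use a variant of the Kasami construction. Fix a power of two $u$ with $1-1/u>\alpha$, and an additive subgroup $T\subseteq\mathbb F_k$ of size $u$. Choose $a,c\in\mathbb F_k$ and $b\in\mathbb F_{k^2}$ independently and uniformly. The word has coordinates

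$$\psi\big(t(ay^{k+1}+by+b^ky^k+c)\big),\qquad t\in T\setminus\{0\},\ y\in\mathbb F_{k^2},$$

so $m=(u-1)k^2$. For $a\ne0$, the inner expression equals $a(y+b^k/a)^{k+1}+c'$, where $c'=c+b^{k+1}/a$ is uniform. The norm $y\mapsto y^{k+1}$ takes each non-zero value in $\mathbb F_k$ exactly $k+1$ times. Therefore $\sum_y\psi(tay^{k+1})=-k$, and

$$W=-\frac1{k(u-1)}\sum_{t\in T\setminus\{0\}}\psi(tc').$$

This equals $-1/k$ with probability $1/u$, and equals $W_0=1/(k(u-1))$ otherwise. If $a=0$ and $b\ne0$, then $W=0$. So $P[W=W_0]\ge(1-1/k)(1-1/u)$, and we may take $\tau=k^{-3}$. This gives $m=O(n^{2/3})$.

(c) Use the uniform distribution on the Kerdock code of length $m=4^r$, $r\ge2$ [10, Ch. 15]. It has $m^2$ words and minimum distance $(m-\sqrt m)/2$. Each word has exactly $m(m-2)/2$ others at that distance. So $P[W=m^{-1/2}]=1/2-1/m$ and $\tau=m^{-2}$, which gives $m=O(n^{1/2})$.

(d) We use Delsarte's bilinear forms [3]. Choose $a_0,\dots,a_h,b,b',c\in\mathbb F_k$ independently and uniformly, and let $L(y)=\sum_{i=0}^ha_iy^{2^i}$. The word has the $m=k^2$ coordinates $\psi(y'L(y)+b'y'+by+c)$, for $y,y'\in\mathbb F_k$. Then

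$$W=\frac1k\sum_{y:L(y)=b'}\psi(by+c).$$

If $L\ne0$, it has at most $2^h$ roots, so $W\le W_0=2^h/k$. If $L=0$, then $W=0$ unless $b=b'=0$. So we may take $\tau=k^{-h-3}$.

There are at least $k^h2^{-h^2}$ subspaces of $\mathbb F_k$ of dimension $h$ over $\mathbb F_2$. Each is the kernel of exactly $k-1$ polynomials $L$. Thus $|\ker L|=2^h$ with probability at least $2^{-h^2-1}$. Given such an $L$, we have $W=W_0$ if $b'\in\operatorname{im}L$, the character $y\mapsto\psi(by)$ is trivial on $\ker L$, and the common sign is positive. This has probability $2^{-2h-1}$. Hence $P[W=W_0]\ge2^{-(h+1)^2-1}$, and $m=O(n^{2/(h+3)})$. ∎

### 3.3 Exponents above two

**Proposition 10.** *Let $p>2$ and $\alpha<1$, and let $n_m\to\infty$ with $\log n_m=o(m)$. There are distributions $F_m$ on $\{-1,0,1\}^{4m}$ for which $R_{\lceil\alpha n_m\rceil}/R_1\to1$ in probability, while $\liminf RV(S_m)>0$ whenever $\liminf F_m(S_m)>0$.*

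*Proof.* On the circle $\mathbb R/2\pi\mathbb Z$, choose a closed, symmetric, nowhere dense set $\mathcal C$ that contains $0$ and has normalised measure greater than $\alpha$. The function $f=\operatorname{dist}(\cdot,\mathcal C)$ is even and Lipschitz. Hence $f(\theta)=f_0+\sum_{k\ge1}f_k\cos k\theta$ with $\sum|f_k|<\infty$.

For a signed measure $\chi$ on $\{-1,0,1\}$, put $I(\chi)=\iint|s-t|^p\,d\chi\,d\chi$. With $\delta_s$ denoting a point mass,

$$I(\delta_1-\delta_{-1})=-2^{p+1}<0,\qquad I(\delta_1+\delta_{-1}-2\delta_0)=2^{p+1}-8>0.$$

For each $k\ge1$, let $\chi_k$ be one of these two measures, chosen so that $f_k/I(\chi_k)\ge0$. Let $(w_k)$ be the probability vector proportional to these ratios. Let $U$ be the uniform law on $\{-1,0,1\}$.

Divide the coordinates into $m$ blocks of four. Assign a frequency to each block, so that the proportion of blocks with frequency $k$ tends to $w_k$. To generate a point, draw $\theta$ uniformly and then draw its coordinates independently. In a block of frequency $k$, use the four probability laws

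$$U+\tfrac16\cos(k\theta+i\pi/2)\chi_k,\qquad i=0,1,2,3.$$

Given the angles $\theta,\theta'$ of two points, this block contributes $4I(U)+\frac1{18}I(\chi_k)\cos k(\theta-\theta')$ to the mean of $\rho$. Therefore, uniformly in the angles,

$$\frac1m\mathrm E[\rho\mid\theta,\theta']\longrightarrow c_0+c_1f(\theta-\theta'),\qquad c_1>0.$$

Also $c_0>0$, because no coordinate law has an atom heavier than $2/3$.

By Hoeffding's inequality and a union bound, with probability tending to one all the values $\rho(q,x_i)/m$ are within $o(1)$ of this limit. Moreover, with probability tending to one, more than $\alpha n_m$ of the angle differences lie in $\mathcal C$. This proves the first claim.

Suppose that $F_m(S_m)\ge w>0$ and $RV(S_m)\to0$ along a subsequence. The laws of $\theta$ given $S_m$ have a weak limit point with density at most $1/w$. Under two independent copies of it, $f(\theta-\theta')$ is almost surely constant. The density of $\theta-\theta'$ is the autocorrelation of a bounded density, so it is continuous and positive at $0$. Thus $f$ is constant, and hence zero, near $0$. This contradicts the choice of $\mathcal C$ as nowhere dense. ∎

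## 4 Implications

In this section $F_m$ is a sequence of distributions with dissimilarities of negative type. The sample size $n=n_m$ tends to infinity at an arbitrary rate.

### 4.1 A guarantee for the nearest neighbour

Let $w$ be the supremum of $\limsup F_m(S_m)$ over all subsequences and subpopulations with $RV(S_m)\to0$. Put $w=0$ if there are none.

**Corollary 11.** *For every $\alpha\in(0,1]$,*

$$\lim_{\varepsilon\downarrow0}\ \liminf_{m\to\infty}P\big[R_{\lceil\alpha n\rceil}\ge(1+\varepsilon)R_1\big]\ge\alpha-w.$$

*Proof.* Otherwise (1) holds along a subsequence, with $\varepsilon\to0$ and a fixed $\beta$ for which $\gamma=\alpha+\beta-1>w$. Apply Theorem 3 with $\eta=(\gamma-w)/2$ and with $j$ so large that $\gamma_j\le\gamma/2$. The resulting subpopulations contradict the definition of $w$. ∎

For an illustration, consider the linear latent variable models of [5] with squared Euclidean distance. Let $x=A_my+\delta$, where $y\in\mathbb R^L$ has a fixed density and $\|A_m\|=\Theta(\sqrt m)$. Let the noise coordinates be centred and uncorrelated, with bounded variances. We claim that $w=0$.

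Suppose that $RV(S_m)\to0$ with $F_m(S_m)$ bounded below. Then $\rho/\mathrm E\rho\to1$ in probability on $S_m$. Since $\|x\|^2/m$ is tight, the covariance $\Gamma_m$ on $S_m$ has trace $O(m)$. Let $v_m$ be a top left singular vector of $A_m$. Along a further subsequence, $\langle x,v_m\rangle/\sqrt m$ converges under $F_m$ to a law without atoms. Its variance on $S_m$ is therefore bounded below, so $\|\Gamma_m\|=\Omega(m)$. This contradicts (12).

So in these models, for small $\varepsilon$ and large $m$, a factor $1+\varepsilon$ separates the nearest neighbour from the $\lceil\alpha n\rceil$th with probability at least almost $\alpha$. No moments of the latent factors are needed.

### 4.2 When is a majority tied with the nearest neighbour?

**Corollary 12.** *For $1/2<\alpha\le1$, the following are equivalent.*

(i) *For all $0<\alpha'<\alpha$ and $\varepsilon>0$, $P[R_{\lceil\alpha'n\rceil}<(1+\varepsilon)R_1]\to1$.*

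(ii) *There are $S_m$ with $\liminf F_m(S_m)\ge\alpha$ and $RV(S_m)\to0$ such that a point $y\sim(F_m)_{S_m}$, independent of the query and the sample, satisfies $P[\rho(q,y)<(1+\varepsilon)R_1]\to1$ for every $\varepsilon>0$.*

*Proof.* Assume (i). Theorem 3 with $j=1$ and a diagonal argument give $S_m$ with $\liminf F_m(S_m)\ge\alpha$, $RV(S_m)\to0$ and $\sup_qRV_q(S_m)\to0$. Let $c(q)$ be the mean of $\rho(q,\cdot)$ on $S_m$, and fix $\delta\in(0,1)$.

By Chebyshev's inequality and the law of large numbers, with probability tending to one, both $y$ and more than half of the sample satisfy $|\rho(q,\cdot)/c(q)-1|<\delta$. By (i), with probability tending to one, more than half of the sample satisfies $\rho(q,\cdot)<(1+\delta)R_1$. The two majorities share a point. Hence $\rho(q,y)<(1+\delta)^2R_1/(1-\delta)$, which proves (ii).

Assume (ii), which implies $P[R_1=0]\to0$. Condition on $x_i\in S_m$, and apply (ii) with $y=x_i$ to the sample in which $x_i$ is replaced by an independent draw from $F_m$. With probability tending to one,

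$$0<\rho(q,x_i)<(1+\varepsilon)\min_{k\ne i}\rho(q,x_k),$$

and then $\rho(q,x_i)<(1+\varepsilon)R_1$. So the expected number of sample points in $S_m$ that violate this last inequality is $o(n)$. Since $S_m$ contains at least $(\alpha-o(1))n$ sample points with probability tending to one, (i) follows. ∎

## 5 Conclusions

For dissimilarities of negative type and queries from the data distribution, near ties with the nearest neighbour already force distance concentration on a subpopulation, provided that $\alpha+\beta>1$ and the sample is large. When a fixed majority is tied for almost every query, a point chosen without seeing the query is asymptotically as close to it as the nearest neighbour. For $p>2$, by contrast, any fixed fraction below one can be tied while no subpopulation of non-vanishing mass concentrates.

Two quantitative questions remain open. The best exponent for $\gamma\le1/2$ lies between the bounds given by Theorem 3 and Proposition 9. Also, since Lemma 7 is proved by contradiction, we have not obtained an explicit value of $C(j,\eta)$.

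## Appendix: Derivation details

*Proof of Proposition 2.* Write $\lambda=1+\varepsilon$.

(a) Let $g(r)=F\{r/\lambda<\rho(q,\cdot)<\lambda r\}$, so that $g(0)=0$. Conditioning on $x_1$ gives $\beta\le\mathrm E[g(\rho(q,x_1))^{n-1}]$. Hence some $r>0$ has $g(r)\ge\beta^{1/(n-1)}$. Let $S$ be the corresponding set.

A variable in $[u,v]\subset(0,\infty)$ with mean $\mu$ has variance at most $(v-\mu)(\mu-u)\le\mu^2(v-u)^2/(4uv)$. Thus $RV_q(S)\le(\lambda-\lambda^{-1})^2/4\le\varepsilon^2$.

(b) Let $G$ be the set of queries for which the event in (1) has conditional probability at least $\eta/2$. Then $F(G)\ge\beta-\eta/2$. Put $\tau=\log(2/\eta)/(n-1)$, which is less than $1/2$ for large $n$.

For $x\in G$, the interval from (a) has probability at least $1-\tau$. It therefore contains the lower median $r(x)$ of $\rho(x,\cdot)$. So $r(x)>0$ and

$$F\{y:\rho(x,y)\notin[\lambda^{-2}r(x),\lambda^2r(x)]\}\le\tau.$$

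Rescale so that $1$ is a median of $r$ under $F_G$. If $r(x)>\lambda^4$ and $r(y)\le1$, the intervals of $x$ and $y$ are disjoint. By the symmetry of $\rho$, such pairs in $G^2$ have measure at most $2\tau$. Hence $F\{x\in G:r(x)>\lambda^4\}\le4\tau/F(G)$. The same bound holds for $r(x)<\lambda^{-4}$.

For large $n$, the set $S=\{x\in G:\lambda^{-4}\le r(x)\le\lambda^4\}$ thus has mass at least $\beta-\eta$. All but an $O(\tau)$ fraction of its pairs have $\rho\in[\lambda^{-6},\lambda^6]$. Since $\tau<1/2$, any two points of $S$ are both within dissimilarity $\lambda^6$ of some third point. So $\rho\le2^{p+1}\lambda^6$ throughout $S\times S$. It follows that $\mathrm E(\rho-1)^2=O(\varepsilon^2+\tau)$ on $S$, which gives the claim. ∎

*Proof of Lemma 5.* We have $|Z|\le M$, and $\mathrm EZ^k=\|\mathrm Ex^{\otimes k}\|^2\ge0$ for all $k\ge1$. Part (i) is immediate.

(ii) The expression $(a^{2j}-Z^{2j})(a+Z)$ is non-negative when $Z\le a$, and is always at least $-2M^{2j+1}$. Taking expectations,

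$$a^{2j+1}+a^{2j}\mathrm EZ-a\,\mathrm EZ^{2j}-\mathrm EZ^{2j+1}\ge-2M^{2j+1}\tau.$$

Now use $\mathrm EZ^{2j+1}\ge0$ and divide by $a$.

(iii) Put $g(x)=\max(\langle x,v\rangle,0)$ and $V=\mathrm Eg^2=\langle v,\mathrm E[g(x)x]\rangle$. By symmetry and $2g(x)g(y)\le g(x)^2+g(y)^2$,

$$V^2\le\mathrm E[g(x)g(y)Z]\le a(\mathrm Eg)^2+M\,\mathrm E[g(x)g(y)1_{Z>a}]\le a(\mathrm Eg)^2+M\tau V.$$

Hence $V\le\sqrt a\,\mathrm Eg+M\tau$. Adding the same bound for $-v$ proves the first claim. The second follows from $\sqrt a\,\mathrm E|\langle x,v\rangle|\le\frac12(a+\mathrm E\langle x,v\rangle^2)$.

(iv) There are $N=b_j^j$ perfect matchings $\pi$ of $\{1,\dots,2j\}$. Let $T_\pi$ be the tensor obtained by placing a copy of $\Sigma$ on each pair of $\pi$. By Jensen's inequality,

$$\langle\mathrm Ex^{\otimes2j},T_\pi\rangle=\mathrm E\langle x,\Sigma x\rangle^j\ge\sigma^{2j}.$$

If the union of $\pi$ and $\pi'$ has cycles of lengths $2k_1,2k_2,\dots$, then $\langle T_\pi,T_{\pi'}\rangle=\prod_i\operatorname{tr}\Sigma^{2k_i}$. This equals $\sigma^{2j}$ when $\pi=\pi'$. Otherwise some $k_i\ge2$, and the product is at most $\|\Sigma\|^2\sigma^{2j-2}$. Applying Cauchy–Schwarz to $\mathrm Ex^{\otimes2j}$ and $\sum_\pi T_\pi$ gives

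$$N^2\sigma^{4j}\le\mathrm EZ^{2j}\,\big(N\sigma^{2j}+N^2\|\Sigma\|^2\sigma^{2j-2}\big).$$

Dividing by $N\sigma^{2j}$ proves (iv). ∎
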